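# A Square-Root Law for the State Distributions of Stationary Policies under Dynamics Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

State regularization reuses data across environments on the premise that good policies visit similar states when the dynamics change. Xue et al. proved this for deterministic homomorphous MDPs with a large action gap. We determine how much similarity survives without the gap. Let $H=1/(1-\gamma)$. For each dynamics we ask for one stationary policy whose normalized value is within $\alpha$ of optimal from every state, and we compare state distributions from the worst start state. On finite deterministic homomorphous MDPs satisfying their Lipschitz assumptions, the best worst-case sensitivity to dynamics shift is $\sqrt H/\alpha$, up to logarithmic factors in $H$ and the number of states. The lower bound holds for small $\alpha$ and large $H$, with one hidden parameter and $O(H^{3/2}/\alpha)$ states. The upper bound is attained by an explicit policy and allows any number of hidden parameters. We also treat stochastic MDPs in which the shift reduces to a $k$-parameter change of reward. With optimality and similarity averaged over the start state, the worst-case order there is exactly $k\sqrt H/\alpha$, again for small $\alpha$ and large $H$.

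## 1 Introduction

Reinforcement Learning (RL) agents are often trained on data from several environments that share a task but differ in their dynamics. State Regularized Policy Optimization (SRPO) [1] exploits such data by pulling the state distribution in each environment toward that of good policies in the others. Its justification rests on *homomorphous* MDPs, in which the same states are reachable in one step. Theorem 4.3 of [1] shows that nearby deterministic homomorphous MDPs have identical optimal state distributions, provided every suboptimal action is worse by a large margin.

This margin is a strong requirement. It fails whenever one state has two almost equally good actions, and then a tiny shift can change the optimal state distribution completely. A natural remedy is to give up a little return and randomize near ties. For a single pair of close environments this is easy, since both can follow the same path. A context-conditioned policy, however, must serve a whole family of environments, across which the best path does change. How gradually can that change be made?

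This paper answers the question for stationary policies that are near-optimal from every state. Let $H$ be the effective horizon and $\alpha$ the loss allowed in normalized value.

- **Lower bound.** For small $\alpha$ and large $H$, we construct a chain of finite deterministic homomorphous MDPs in which neighbours differ by $O(\alpha/\sqrt H)$. Whichever such policies are chosen, two neighbours have state distributions at constant distance from some start state.
- **Upper bound.** For every finite deterministic homomorphous family under the Lipschitz assumptions of [1], we construct policies that match this bound up to logarithmic factors in $H$ and the number of states. Entropy-regularized policies can have sensitivity linear in $H$.
- **Typical start states.** With stochastic transitions, the obstruction can persist after averaging over the start state. When the shift reduces to a $k$-parameter change of reward, we obtain bounds that match up to a constant.

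## 2 Background

### 2.1 Preliminaries

Rewards lie in $[0,1]$, and $H=1/(1-\gamma)\ge2$ is an integer. Policies are stationary and may be randomized. We use normalized values, and record the start state in the state distribution:
$$V_T^\pi(s)=(1-\gamma)\,\mathbb E_s\sum_{t\ge0}\gamma^t r(s_t,a_t,s_{t+1}),\qquad d^\pi_{T,s}(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_s(s_t=x).$$
A policy is **$\alpha$-optimal** if $V^\pi_T(s)\ge V^*_T(s)-\alpha$ for all $s$. We write TV for total variation distance.

A **homomorphous family** is a set of deterministic dynamics on common finite sets of states and actions, both contained in normed spaces. There are $N\ge2$ states and one reward function. Following [1], we assume:

1. The edge set $E=\{(s,T(s,a))\}$ is the same for all $T$.
2. The reward $r(s,a,s')$ is $\lambda_1$-Lipschitz in $a$.
3. $\|a-a'\|\le\lambda_2\|T(s,a)-T(s,a')\|$.

The dynamics shift is $\varepsilon(T,T')=\max_{s,a}\|T(s,a)-T'(s,a)\|$.

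Each edge $(x,y)$ is produced by a unique action $a_T$. A policy is therefore a Markov chain $\pi(y|x)$ on $E$, with edge rewards $r_T(x,y)=r(x,a_T,y)$. Since $T(x,a_T)=T'(x,a_{T'})$, condition 3 gives $\|a_T-a_{T'}\|\le\lambda_2\varepsilon(T,T')$. Hence, as in [1],
$$\|r_T-r_{T'}\|_\infty\le\lambda_1\lambda_2\,\varepsilon(T,T').\tag{1}$$

### 2.2 Related Work

**State distributions across dynamics.** SRPO [1] and its successor ASOR [2], which weakens the reachability assumption, give return bounds that take closeness of state distributions as a hypothesis. We ask how close these distributions can be kept across a family.

**Stable near-optimal decisions.** The exponential mechanism [3] chooses stably among finitely many options, and Epasto et al. [4] determine the optimal trade-offs for that one-step problem. In MDPs the usual tool is entropy regularization [5], which makes the policy Lipschitz in the reward (see, e.g., [6]). Its worst-case $\alpha$-optimality needs a temperature $O(\alpha)$. A single choice between two absorbing states then has sensitivity $\Omega(H/\alpha)$. Kumabe and Yoshida [7] give Lipschitz algorithms for a shortest path between two given vertices, with $\ell_1$ perturbations of the weights. Our construction borrows the idea of recursing on random intermediate vertices, whose deterministic form is Savitch's recursion [8]. The additional difficulty here is to obtain one memoryless policy that works from all starts.

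**The cost of having no memory.** Memory can speed up a random walk on a path quadratically [9, 10]. Lazzati et al. [11] observe that fitting a Markov policy to left-going and right-going demonstrations produces a random walk. Our first lower bound shows that every near-optimal stationary family must pay for this effect.

## 3 Midpoint Flow Policies

We first describe the obstruction informally. We then give a sufficient condition for near-optimality from every state, and an algorithm that meets it stably.

### 3.1 Motivating Example

Consider a corridor of length about $H/20$ with a goal at each end. A hidden parameter determines which goal pays more. As it varies, the watershed between cells that go left and cells that go right must cross the whole corridor.

To make this gradual, the policy needs a wide band of cells from which both goals are likely. An agent without memory crosses such a band only diffusively, so the band can have width at most about $\sqrt H$. It must therefore move about $\sqrt H$ times its own width while the rewards change by only $O(\alpha)$.

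The example also warns against mixing the occupancy measures of good policies. The stationary policy of the mixture is good on average, but it may wander for a long time from particular states.

### 3.2 Flows with Gains

Fix $T$ and define the gap of an edge by
$$g(x,y)=V_T^*(x)-(1-\gamma)r_T(x,y)-\gamma V_T^*(y)\ge0 .$$
Every state has an outgoing edge of gap zero. For a nonnegative function $m$ on $E$, write $\bar m(x)=\sum_y m(x,y)$ and $|m|=\sum_x\bar m(x)$. We prevent costly wandering by requiring the flow to grow whenever it crosses a suboptimal edge.

**Proposition 3.1.** *Let $\tau>0$ and $\eta\in(0,1]$. Suppose that $\bar m\ge1$ and*
$$\sum_x m(x,y)\,\eta\, e^{g(x,y)/\tau}\le\bar m(y)\quad\text{for all }y.\tag{2}$$
*Then $\pi(y|x)=m(x,y)/\bar m(x)$ loses at most $\tau\big(\log|m|+H\log(1/\eta)\big)$ in value from every state.*

### 3.3 The Algorithm

Set
$$J=\lceil\log_2H\rceil,\quad \bar H=2^J,\quad \tau=\frac{\alpha}{\log(\bar HN^5)},\quad \eta=N^{-2/\bar H},\quad \beta_j=\frac{J\bar H}{2^j}.$$
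For $0\le j\le J$, let $E_j$ be the set of pairs joined by a walk of exactly $2^j$ edges. Let $D_j(x,y)$ be the least total gap of such a walk, and put
$$W_j(x,y)=\eta^{2^j}N^{j/\beta_j}e^{D_j(x,y)/\tau}.$$
For $j\ge1$, a *midpoint* of $(x,y)\in E_j$ is a state $z$ with $(x,z),(z,y)\in E_{j-1}$. We give the midpoints probabilities
$$p_j(z|x,y)\propto\exp\big(-\beta_j[D_{j-1}(x,z)+D_{j-1}(z,y)]/\tau\big).$$

> **Algorithm 1: Midpoint flow policy.**
> 1. Compute $V_T^*$ and $g$. Compute $D_0,\dots,D_J$ by min-plus squaring.
> 2. Set $c_J(x,y)=e^{-D_J(x,y)/\tau}$ on $E_J$, and $c_j=0$ for $j<J$.
> 3. For $j=J,\dots,1$, each $(x,y)\in E_j$ and each midpoint $z$, let $f=c_j(x,y)\,p_j(z|x,y)$. Add $f$ to $c_{j-1}(x,z)$, and add $fW_{j-1}(x,z)$ to $c_{j-1}(z,y)$.
> 4. Set $m=c_0$ and return $\pi_T(y|x)=m(x,y)/\bar m(x)$.

Given $V^*_T$, this takes $O(N^3\log H)$ real operations. It uses only $T$, and needs no knowledge of the rest of the family.

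## 4 Theoretical Analysis

We begin with the lower bound and then show that Algorithm 1 nearly attains it. All proofs are in Appendix A.

**Theorem 4.1.** *There are absolute constants $C$ and $H_0$ with the following property. For $H\ge H_0$ and $0<\alpha\le1/160$, there is a homomorphous family $T_{-I},\dots,T_I$ with $\lambda_1=1$, $\lambda_2=4$, at most $CH^{3/2}/\alpha$ states, and*
$$\varepsilon(T_i,T_{i+1})\le C\alpha/\sqrt H\quad\text{for all }i.$$
*For every choice of $\alpha$-optimal stationary policies $\pi_i$ for $T_i$, some index $i$ and state $s$ satisfy*
$$\mathrm{TV}\big(d^{\pi_i}_{T_i,s},\,d^{\pi_{i+1}}_{T_{i+1},s}\big)\ge 2/5 .$$

The policies may be chosen with full knowledge of the family. No choice of regularizer, reference distribution or amount of data avoids the bound.

**Theorem 4.2.** *For every homomorphous family and every $\alpha>0$, the policies $\pi_T$ of Algorithm 1 are $\alpha$-optimal. Let*
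$$K=\frac{40J^2\log(\bar HN^5)}{\alpha}=O\Big(\frac{\log^2H\,\log(NH)}{\alpha}\Big).$$
*For all $T,T'$ and $s$, with $\delta=\lambda_1\lambda_2\varepsilon(T,T')$,*
$$D_{\rm KL}\big(d^{\pi_T}_{T,s}\,\|\,d^{\pi_{T'}}_{T',s}\big)\le \tfrac12HK^2\delta^2,\qquad \mathrm{TV}\big(d^{\pi_T}_{T,s},d^{\pi_{T'}}_{T',s}\big)\le\tfrac12\sqrt H K\delta .$$

By convexity, the same bounds hold for every initial distribution. No action gap is assumed, and the dynamics may change independently at every state.

To compare the two theorems, let $L$ be the least constant such that every homomorphous family with at most $N$ states has $\alpha$-optimal stationary policies with $\mathrm{TV}\le L\lambda_1\lambda_2\varepsilon(T,T')$ for all $T,T',s$. For $H\ge H_0$, $\alpha\le1/160$ and $N\ge CH^{3/2}/\alpha$,
$$\Omega\Big(\frac{\sqrt H}{\alpha}\Big)\le L\le O\Big(\frac{\sqrt H}{\alpha}\log^2H\,\log(NH)\Big).$$

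The factor $\sqrt H$ is the price of serving all start states with one memoryless policy. If the policy may be tailored to the start, a standard argument removes it. Maximize $\langle\mu,r_T\rangle+\lambda\,\mathrm{Ent}(\mu)$ over edge occupancy measures from that start, with $\lambda=\alpha/(2\log N)$. The loss is at most $\alpha$. Strong concavity of entropy gives $\lambda\|\mu-\mu'\|_1^2\le\delta\|\mu-\mu'\|_1$, and so $\mathrm{TV}\le\delta\log N/\alpha$.

Theorem 4.1 exhibits one bad start state. With stochastic transitions, the obstruction can affect a constant fraction of starts. We use the stochastic analogue of the reduction (1).

**Definition 4.3** ($k$-parameter family). This is a finite MDP with a fixed transition kernel, an initial distribution $\rho_0$, and rewards $r_\theta(s,a)\in[0,1]$. The parameter ranges over a bounded subset $\Theta$ of a $k$-dimensional normed space, and $\|r_\theta-r_{\theta'}\|_\infty\le\|\theta-\theta'\|$. A policy $\pi_\theta$ is *$\alpha$-optimal on average* if $\mathbb E_{s\sim\rho_0}[V_\theta^*(s)-V_\theta^{\pi_\theta}(s)]\le\alpha$.

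**Theorem 4.4.** *(a) For every $\alpha>0$, every $k$-parameter family has stationary policies that are $\alpha$-optimal on average and satisfy, for all $s,\theta,\theta'$,*
$$\mathrm{TV}\big(d_s^{\pi_\theta},d_s^{\pi_{\theta'}}\big)\le\frac{16k\sqrt H}{\alpha}\,\|\theta-\theta'\|.$$
*(b) For $k\ge1$, $H\ge400$ and $0<\alpha\le1/32$, there is a $k$-parameter family, with the $\ell_1$ norm, in which any stationary policies that are $\alpha$-optimal on average have two parameters with*
$$\|\theta-\theta'\|_1\le\frac{1280\,\alpha}{k\sqrt H},\qquad \mathbb E_{s\sim\rho_0}\,\mathrm{TV}\big(d_s^{\pi_\theta},d_s^{\pi_{\theta'}}\big)\ge\frac15 .$$

The example in (b) can be realized by stochastic homomorphous dynamics with a fixed reward and an actuator bias $\theta$. Its state space is at least exponential in $H$.

## 5 Conclusion and Discussion

For finite deterministic homomorphous MDPs, the premise of state regularization survives without an action gap. Suitable $\alpha$-optimal stationary policies have similar state distributions from every start whenever $\lambda_1\lambda_2\varepsilon$ is below $\alpha/\sqrt H$ by a polylogarithmic factor. In general no stationary policies can guarantee this beyond the scale $\alpha/\sqrt H$.

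**Limitations and Future Work.** The lower bounds compare distributions from a common start state. They do not apply to the single marginal under $\rho_0$, or to policies with memory. Theorems 4.1 and 4.2 leave a polylogarithmic gap, which matters when $N$ is exponential in $H$. We do not know whether Theorem 4.2 extends to stochastic MDPs with arbitrarily many hidden parameters.

## References

[1] Z. Xue, Q. Cai, S. Liu, D. Zheng, P. Jiang, K. Gai, B. An. State regularized policy optimization on data with dynamics shift. *NeurIPS*, 2023.

[2] Z. Xue et al. Policy regularization on globally accessible states in cross-dynamics reinforcement learning. *ICML*, 2025.

[3] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[4] A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. *NeurIPS*, 2020.

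[5] M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

[6] The policy cliff: A theoretical analysis of reward-policy maps in large language models. arXiv:2507.20150, 2025.

[7] S. Kumabe, Y. Yoshida. Lipschitz continuous algorithms for graph problems. *FOCS*, 2023.

[8] W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.*, 1970.

[9] P. Diaconis, S. Holmes, R. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 2000.

[10] F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.

[11] F. Lazzati et al. Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547, 2026.

[12] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

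[13] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.

## A Additional Derivations and Proofs

### A.1 Proof of Theorem 4.1

**The family.** Let $n=\lfloor H/20\rfloor$ and $I=\lfloor n/\sqrt{32H}\rfloor$. For large $H$ we have $I\ge1$ and $I=\Theta(\sqrt H)$. Choose an even integer $M$ with
$$40\alpha\le 2\pi I/M\le80\alpha .$$
One exists because the admissible interval for $M$ has length $\pi I/(40\alpha)>2$. Let $\omega=e^{2\pi\sqrt{-1}/M}$, $u_i=\operatorname{Im}\omega^i$ and $w=u_I$. Then $20\alpha\le w\le1/2$, and $u_i$ increases from $-w$ to $w$ as $i$ runs from $-I$ to $I$.

The actions are the $M$-th roots of unity, and the states are points of the complex plane. The *cells* are $0,1,\dots,n+1$, and the two end cells are *goals*. Define
$$T_i(s,a)=\begin{cases}s+a,& s\in\{1,\dots,n\},\\ s+\frac14(a\omega^{-i}-1),& s\in\{0,n+1\},\\ -3+a,&\text{otherwise.}\end{cases}$$
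The state set consists of the cells and all points reachable from them. It has $O(nM)=O(H^{3/2}/\alpha)$ elements.

From an interior cell, the actions $\pm1$ move to a neighbouring cell. At a goal, the action $\omega^i$ stays in place. Every other action leaves the cells forever.

The reward is $w+\operatorname{Im}a$ if $s=s'=n+1$, and $w-\operatorname{Im}a$ if $s=s'=0$, in both cases clipped to $[0,1]$. It is zero otherwise. Under $T_i$, staying at the right goal thus pays $w+u_i$, and staying at the left goal pays $w-u_i$.

Multiplication by $\omega^{-i}$ permutes the actions, so the edge set does not depend on $i$. The Lipschitz conditions hold with $\lambda_1=1$ and $\lambda_2=4$. Also $\varepsilon(T_i,T_{i+1})\le\pi/(2M)\le20\alpha/I$.

For a stationary policy $\pi$ in $T_i$, put
$$h(x)=d^\pi_{T_i,x}(n+1),\qquad \ell(x)=d^\pi_{T_i,x}(0).$$
Call an interior cell *undecided* if $h(x)\ge1/4$ and $\ell(x)\ge1/4$.

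**Lemma A.1.** *Every stationary policy has at most $\sqrt{8H}$ undecided cells.*

*Proof.* A path from $x\le n$ to the right goal passes through $x+1$, so the Markov property gives $h(x)\le h(x+1)$. Likewise $\ell$ is nonincreasing. The undecided cells therefore form an interval, say of $\nu$ cells. The increments
$$a_x=h(x+1)-h(x),\qquad b_x=\ell(x)-\ell(x+1)$$
are nonnegative, and $\sum_x(a_x+b_x)\le2$.

Let $x$ be undecided, and let $p,q$ be its probabilities of moving right and left. Then $p+q\le1$ and $h(x)=\gamma[ph(x+1)+qh(x-1)]$, and the same equation holds for $\ell$. With $\kappa=1/(4H)$, this gives
$$pa_x-qa_{x-1}=h(x)(\gamma^{-1}-p-q)\ge\kappa,\qquad qb_{x-1}-pb_x=\ell(x)(\gamma^{-1}-p-q)\ge\kappa .$$
In particular $p,q,a_x,b_{x-1}>0$. So $t_y=a_y/(a_y+b_y)\in[0,1]$ is defined for $y=x-1$ and $y=x$. The ratio $u/(u+v)$ increases in $u$ and decreases in $v$, so
$$t_{x-1}=\frac{qa_{x-1}}{qa_{x-1}+qb_{x-1}}\le\frac{pa_x-\kappa}{pa_x+pb_x}\le t_x-\frac{\kappa}{a_x+b_x}.$$
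Summing over the interval and applying Cauchy–Schwarz,
$$1\ge\kappa\sum_{x\text{ undecided}}\frac1{a_x+b_x}\ge\frac{\kappa\nu^2}{2}.\qquad\blacksquare$$

Now let each $\pi_i$ be $\alpha$-optimal, with associated functions $h_i,\ell_i$. From an interior cell, either goal can be reached within $n$ steps, and $\gamma^n\ge1-n/H\ge0.95$. Since $\alpha\le0.05w$,
$$(w+u_i)h_i(x)+(w-u_i)\ell_i(x)\ge V_{T_i}^{\pi_i}(x)\ge0.95(w+|u_i|)-\alpha\ge0.9(w+|u_i|).$$
Hence $h_i+\ell_i\ge0.9$ on interior cells for all $i$. At the two ends of the family, $h_I\ge0.9$ and $\ell_{-I}\ge0.9$. Because $h_i+\ell_i\le1$, no cell is undecided for $i=\pm I$.

The other $2I-1$ indices account for at most $(2I-1)\sqrt{8H}<n$ undecided cells. Some interior cell $s$ is therefore never undecided. For each $i$, either $h_i(s)<0.25$, or $\ell_i(s)<0.25$ and hence $h_i(s)>0.65$. The first case holds at $i=-I$ and the second at $i=I$. Thus $h_{i+1}(s)-h_i(s)>2/5$ for some $i$. $\blacksquare$

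### A.2 Proof of Proposition 3.1

Let $B(x,y)=\pi(y|x)\,\eta e^{g(x,y)/\tau}$ and $G_t=\sum_{i<t}g(s_i,s_{i+1})$. Regard $\bar m$ as a row vector. Condition (2) says that $\bar mB\le\bar m$. Since $\bar m(s)\ge1$,
$$\eta^t\,\mathbb E_se^{G_t/\tau}=(B^t\mathbf 1)(s)\le\bar mB^t\mathbf 1\le|m| .$$
Jensen's inequality gives $\mathbb E_sG_t\le\tau(\log|m|+t\log(1/\eta))$. Telescoping the definition of $g$,
$$V_T^*(s)-V_T^\pi(s)=\sum_{t\ge0}\gamma^t\,\mathbb E_s g(s_t,s_{t+1})=\sum_{t\ge1}(1-\gamma)\gamma^{t-1}\,\mathbb E_sG_t .$$
The weights in the last sum form a probability distribution with mean $H$. $\blacksquare$

### A.3 Proof of Theorem 4.2

We first record a standard composition bound from differential privacy [12].

**Lemma A.2.** *Suppose that two policies act on the same transition kernel and satisfy $e^{-\xi}\pi'\le\pi\le e^{\xi}\pi'$ entrywise. Then $D_{\rm KL}(d_s^\pi\|d_s^{\pi'})\le H\xi^2/2$ and $\mathrm{TV}(d_s^\pi,d_s^{\pi'})\le\sqrt H\xi/2$ for all $s$.*

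*Proof.* At a fixed state, $X=\log(\pi/\pi')$ lies in $[-\xi,\xi]$. Hoeffding's lemma gives $1=\mathbb E_\pi e^{-X}\le\exp(-\mathbb E_\pi X+\xi^2/2)$. So each step has divergence at most $\xi^2/2$. By the chain rule and data processing, the laws of $s_t$ have divergence at most $t\xi^2/2$. Average over $t$ using joint convexity, then apply Pinsker's inequality. $\blacksquare$

**Step 1: an inequality for the weights.** Put $\widetilde W_j=N^{j/\beta_j}e^{D_j/\tau}$, so that $\widetilde W_j\ge\max(1,W_j)$. Fix $(x,y)\in E_j$ with $j\ge1$, and for each midpoint let
$$v_z=[D_{j-1}(x,z)+D_{j-1}(z,y)-D_j(x,y)]/\tau .$$
The minimum of $v_z$ is zero, so $Z=\sum_ze^{-\beta_jv_z}\ge1$. Since $\beta_j\ge1$, Hölder's inequality gives
$$\sum_zp_j(z|x,y)e^{v_z}=\frac1Z\sum_z\big(e^{-\beta_jv_z}\big)^{1-1/\beta_j}\le\frac{N^{1/\beta_j}Z^{1-1/\beta_j}}Z\le N^{1/\beta_j}.$$
Using $\beta_{j-1}=2\beta_j$, we obtain
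$$\sum_zp_j(z|x,y)\,W_{j-1}(x,z)\,W_{j-1}(z,y)\le W_j(x,y).\tag{3}$$
The same inequality holds with $\widetilde W$ in place of $W$.

**Step 2: near-optimality.** Let $m_0^{xy}$ be the unit mass on the edge $(x,y)$, and define
$$m_j^{xy}=\sum_zp_j(z|x,y)\big[m_{j-1}^{xz}+W_{j-1}(x,z)\,m_{j-1}^{zy}\big].\tag{4}$$
Line 3 of Algorithm 1 makes $\sum_{x,y}c_j(x,y)m_j^{xy}$ the same for all $j$. Its output is therefore
$$m=\sum_{(x,y)\in E_J}e^{-D_J(x,y)/\tau}\,m_J^{xy}.\tag{5}$$

For a flow $f$, let $\partial f(v)=\bar f(v)-\sum_uf(u,v)W_0(u,v)$. Since $W_0=\eta e^{g/\tau}$, condition (2) reads $\partial m\ge0$. We claim that
$$\partial m_j^{xy}\ge\mathbf 1_x-W_j(x,y)\mathbf 1_y,\qquad \bar m_j^{xy}(x)\ge1,\qquad |m_j^{xy}|\le2^j\,\widetilde W_j(x,y).\tag{6}$$
All three statements hold for $j=0$. Suppose that they hold for $j-1$.

- Apply $\partial$ to the bracket in (4). The two terms at $z$ cancel, leaving at least $\mathbf 1_x-W_{j-1}(x,z)W_{j-1}(z,y)\mathbf 1_y$. Averaging and using (3) gives the first statement.
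- The second statement follows from the term $m_{j-1}^{xz}$ alone.
- The bracket has total mass at most $2^j\,\widetilde W_{j-1}(x,z)\widetilde W_{j-1}(z,y)$. Inequality (3) for $\widetilde W$ gives the third statement.

At the top level $\beta_J=J$, so $W_J=N^{-1}e^{D_J/\tau}$ and $\widetilde W_J=Ne^{D_J/\tau}$. Every state $v$ starts a walk of total gap zero, so $\sum_ye^{-D_J(v,y)/\tau}\ge1$. Substituting (6) into (5) yields
$$\partial m(v)\ge1-N\cdot N^{-1}=0,\qquad\bar m(v)\ge1,\qquad|m|\le\bar HN^3 .$$
Also $H\log(1/\eta)\le2\log N$. Proposition 3.1 bounds the loss from every state by $\tau\log(\bar HN^5)=\alpha$.

**Step 3: stability.** The sets $E_j$ do not depend on $T$. Replace $T$ by $T'$. By (1), the edge rewards change by at most $\delta$, and hence so does $V^*$. A walk $x=s_0,\dots,s_t=y$ has total gap
$$V^*(x)-V^*(y)+\frac1H\sum_{i<t}\big[V^*(s_{i+1})-r_T(s_i,s_{i+1})\big].$$
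Therefore $\widehat D_j(x,y)=D_j(x,y)-V^*(x)+V^*(y)$ changes by at most $2^{j+1}\delta/H$. As $\bar H<2H$, it follows that $D_j$ changes by at most $6\delta$. So $W_j$ and $e^{-D_J/\tau}$ change by a factor of at most $e^{6\delta/\tau}$.

In the definition of $p_j$ we may replace $D_{j-1}$ by $\widehat D_{j-1}$, because the terms $V^*(z)$ cancel and the others do not depend on $z$. Each exponent then changes by at most
$$\frac{\beta_j\,2^{j+1}\delta}{H\tau}\le\frac{4J\delta}{\tau}.$$
After normalization, $p_j$ changes by a factor of at most $e^{8J\delta/\tau}$.

Equations (4) and (5) use only sums and products of nonnegative numbers. Each entry of $m$ thus changes by a factor of at most
$$\exp\big([J(8J+6)+6]\,\delta/\tau\big)\le\exp(20J^2\delta/\tau).$$
Each $\pi(y|x)$ changes by a factor of at most $\exp(40J^2\delta/\tau)=e^{K\delta}$. Apply Lemma A.2 to the two chains on $E$. $\blacksquare$

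### A.4 Proof of Theorem 4.4

**Part (a).** Let $\tau=\alpha/(16k)$, and let $\mathcal N$ be a maximal $k\tau$-separated subset of $\Theta$. For $v\in\mathcal N$, let $\mu_v$ be the state-action occupancy measure, from $\rho_0$, of a policy optimal for $r_v$. Define
$$\mu_\theta=\sum_vw_v\mu_v,\qquad w_v\propto e^{-\|\theta-v\|/\tau},\qquad \pi_\theta(a|s)\propto\mu_\theta(s,a).$$
At states that no $\mu_v$ visits, use a fixed action. The mixture satisfies the Bellman flow equations, so it is the occupancy measure of $\pi_\theta$.

Changing $\theta$ to $\theta'$ changes $\pi_\theta$ by a factor of at most $e^{2\|\theta-\theta'\|/\tau}$. Lemma A.2 gives the stated bound on TV.

The average loss is at most $2R$, where $R=\sum_vw_v\|\theta-v\|$. By comparing volumes, at most $(1+4u/k)^k\le8^ke^{u/2}$ net points lie within $2u\tau$ of $\theta$. By maximality, at least one lies within $k\tau$. Jensen's inequality then gives
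$$e^{R/(2\tau)}\le\frac{\sum_ve^{-\|\theta-v\|/(2\tau)}}{\sum_ve^{-\|\theta-v\|/\tau}}\le e^k\int_0^\infty e^{-u}\,8^ke^{u/2}\,du=2(8e)^k\le e^{4k}.$$
Hence $2R\le16k\tau=\alpha$.

**Part (b).** We build a state space that carries almost no usable memory, although a start state and a later state together determine all actions taken in between.

We use the following theorem of [13]. Let $p,q\equiv1\pmod4$ be distinct primes such that $q>2\sqrt p$ and $p$ is a square modulo $q$. Then $G=\mathrm{PSL}_2(\mathbb F_q)$ has a symmetric set of $p+1$ generators whose Cayley graph has girth at least $2\log_pq$ and all nontrivial eigenvalues at most $2\sqrt p$ in absolute value. For fixed $p$, any prime $q\equiv1\pmod{4p}$ qualifies, so $q$ can be arbitrarily large.

*The family.* The state set is $G$, and $\rho_0$ is uniform. The actions are $b\in\{\pm1\}^k$. Assign to them distinct generators $x_b$, and let $U$ consist of the generators other than the $x_b^{\pm1}$. Action $b$ moves $s$ to $sx_bu$, where $u$ is uniform in $U$. Let
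$$w=16\alpha/k,\qquad\Theta=[-w,w]^k,\qquad r_\theta(s,b)=\tfrac12+\langle\theta,b\rangle .$$

On $L^2(\rho_0)$, define $Qf(s)=\mathbb E_uf(su)$, and let $\Pi$ be the projection onto constants. At most $2^{k+1}$ generators were removed, so
$$\|Q-\Pi\|\le\beta:=\frac{2\sqrt p+2^{k+1}}{p+1-2^{k+1}} .$$
Choose $p$ so large that $H\beta2^{kH}\le0.01$. Fix $t_0>H$ with $\gamma^{t_0}\le0.01$. Then choose $q$ so that the girth exceeds $4t_0$.

*The actions are almost independent.* For a stationary policy, let $A_bf(s)=\pi(b|s)f(sx_b)$, an operator of norm at most one. The probability of the action sequence $b_0,\dots,b_{H-1}$ is
$$\langle\mathbf 1,A_{b_0}Q\cdots A_{b_{H-1}}Q\mathbf 1\rangle .$$
Replacing each $Q$ by $\Pi$ changes this by at most $H\beta$ in total. The result is $\prod_t\bar\pi(b_t)$, where $\bar\pi(b)=\mathbb E_{s\sim\rho_0}\pi(b|s)$. So the first $H$ actions are within TV distance $0.01$ of independent draws from $\bar\pi$.

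Let $Y_i=\frac1H\sum_{t<H}b_{t,i}$, and let $y_i(\theta)$ be the mean of coordinate $i$ under $\bar\pi_\theta$. Then $|\mathbb E_\theta Y_i-y_i(\theta)|\le0.02$.

*Some mean changes quickly.* Consider a corner $\theta=w\sigma$ with $\sigma\in\{\pm1\}^k$. Since $\gamma^t\ge1/4$ for $t\le H$, the average loss is at least $\frac w4\sum_i(1-\sigma_i\mathbb E_\theta Y_i)$. It is at most $\alpha$, so
$$\frac1k\sum_i\sigma_iy_i(w\sigma)\ge\frac34-0.02\ge\frac12 .$$
Averaging over $\sigma$ gives an edge of the cube, in some direction $i$, along which $y_i$ increases by at least $1$. Divide this edge into $I=\lfloor\sqrt H/20\rfloor\ge\sqrt H/40$ equal pieces. The endpoints $\theta,\theta'$ of one piece satisfy
$$y_i(\theta')-y_i(\theta)\ge\frac1I,\qquad\|\theta-\theta'\|_1=\frac{2w}{I}\le\frac{1280\,\alpha}{k\sqrt H}.$$
Let $\mathcal E$ be the event that $Y_i$ exceeds the midpoint of these two means. For independent draws, Chebyshev's inequality bounds each error probability by $4I^2/H\le0.01$. Hence $\mathbb P_{\theta'}(\mathcal E)\ge0.98$ and $\mathbb P_\theta(\mathcal E)\le0.02$.

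*The state distribution detects the change.* The word $x_{b_0}u_0x_{b_1}u_1\cdots$ never backtracks. By the girth bound, distinct histories of fewer than $t_0$ steps from $s$ end at distinct states. Let $F_s$ be the set of endpoints of histories that have length $t\in[H,t_0)$ and satisfy $\mathcal E$. Then
$$d_s^{\pi_{\theta'}}(F_s)\ge(\gamma^H-\gamma^{t_0})\,\mathbb P_{\theta'}(\mathcal E\mid s_0=s),\qquad d_s^{\pi_\theta}(F_s)\le\mathbb P_\theta(\mathcal E\mid s_0=s)+\gamma^{t_0}.$$
Averaging over $s$, the expected TV distance is at least $0.24\cdot0.98-0.03>1/5$. $\blacksquare$

*Realization with a fixed reward.* Let the agent choose $a\in[-1,1]^k$ and receive $\max(0,1-2\|a\|_1)$. Let the dynamics execute $b=\operatorname{sign}(a+\theta)$, with $\operatorname{sign}0=1$. Every $b$ can be executed for every $\theta$, so reachability does not depend on $\theta$. The supremum of the reward over actions that execute $b$ is $1-\|\theta\|_1+\langle\theta,b\rangle$, which differs from $r_\theta(s,b)$ by a term independent of $b$. Any policy here thus induces a policy in the family above with the same state distributions and no larger loss, and part (b) applies to it.
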